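\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\SD}{\mathit{SD}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\his}{\mathcal{H}}
\newcommand{\flt}{\mathrm{FLT}}
\newcommand{\gen}{\mathrm{GEN}}
\newcommand{\pk}{\mathit{pk}}
\newcommand{\sk}{\mathit{sk}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Sharp Bounds on Black-Box Steganography over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many samples does a black-box sender need in order to hide $w$ bits per
document in a channel of min-entropy $h$? Dedi\'c, Itkis, Reyzin and Russell
showed that about $2^w/(2e)$ are necessary in expectation. We improve their bound
for stegosystems that handle history-dependent channels over a sufficiently large
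alphabet. We remove the factor $2e$, which gives the optimal constant. We also show
that when the rate is $\delta$ nats below the entropy, for small
$\delta\ge 2^{-h}$, the cost grows by a further factor of order
$\delta^{-1}\log(1/\delta)$. Under standard cryptographic assumptions, both bounds
hold against efficient adversaries, even if the adversary's information about the
channel is public.

For long messages and integer $2^w$, we complement the bounds with two stateless
stegosystems based on a random or pseudorandom function. The first works on flat
channels, where it is optimal up to a constant factor, and up to $1+o(1)$ as $h-w$
tends to zero or to infinity. The second works on all channels of min-entropy $h$.
It loses only factors polylogarithmic in $1/\delta$, the message length and the
inverse insecurity.
\end{abstract}

\section{Introduction}

A stegosystem lets two parties exchange a secret \emph{hiddentext} while appearing
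to hold an ordinary conversation. Hopper, Langford and von Ahn~\cite{HLvA02} made
this requirement precise in complexity-theoretic terms. The standard way to meet it
is rejection sampling: draw ordinary documents until a keyed hash of one of them
equals the next $w$ bits of the hiddentext. This takes $2^w$ draws per document.
Dedi\'c, Itkis, Reyzin and Russell~\cite{DIRR09} proved that a sender who can only
sample cannot do much better. Their bound is a factor $2e$ away from $2^w$, and it
does not say whether $O(2^w)$ draws still suffice when $w$ approaches the entropy
of a document. We address both questions.

\subsection{Model}

We work in the model of~\cite{HLvA02,DIRR09}. Ordinary communication comes from a
\emph{channel}, which specifies the distribution of the next document given the
previous ones. The sender can sample that distribution for any history of its
choice, and knows that its min-entropy is at least $h$. The receiver shares a key
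with the sender and cannot sample. An adversary chooses hiddentexts and tries to
tell their encodings from ordinary communication.

\subsection{Parameters of a Stegosystem}

The \emph{rate} $w$ is the number of hidden bits per document. The
\emph{unreliability} $\rho$ is the probability of a decoding error, and the
\emph{insecurity} $\epsilon$ is the adversary's advantage. Our cost measure is $q$,
the expected number of samples per document sent. We write $S$ for the size of the
document alphabet, $H=2^h$, and $R=S/(S-H)$. In this notation the bound
of~\cite{DIRR09} is
\begin{equation}\label{eq-old}
q\ge \frac{2^w}{e}\Bigl(\frac12-\rho-R\epsilon\Bigr).
\end{equation}

\subsection{Our Contributions}

Call a channel \emph{flat} if after each history the next document is uniform on
some set of size $H$. Our lower bounds apply to any stegosystem that is secure and
reliable on all flat channels, and hence to any that works for all channels of
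min-entropy $h$. Let $l$ be the number of documents sent, and let
$P=1-\rho-R\epsilon$. We prove the following.

\begin{itemize}
\item A lower bound $q\ge(1-\gamma)P^{1+1/l}2^w$, where $\gamma$ is small once
$S\gg H2^w\log H$ (Theorem~\ref{thm-main}). Since $P^{1+1/l}\ge 2P-1$, this is at
least $2e(1-\gamma)$ times~(\ref{eq-old}). Rejection sampling on high-entropy
channels shows that the leading constant cannot be increased.

\item A lower bound
\[
q\ge P\,\frac{H-1}{2\delta}\,\ln\frac{H+1}{2\delta H+1}
\]
whenever $0<\delta<1/2$, $P^{1/l}2^w\ge He^{-\delta}$ and $S\ge H^2/\delta^3$
(Theorem~\ref{thm-main}). This exceeds~(\ref{eq-old}) by an unbounded factor. For
example, if $2^w=H-1$, the old bound is linear in $H$ and the new one is about
$\frac12H^2\ln H$.

\item The same bounds for efficient adversaries, assuming pseudorandom permutations
(Theorem~\ref{thm-prp}). If documents also have room for a signature, the bounds
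hold when sender and receiver are given all of the adversary's advice about the
channel (Theorem~\ref{thm-public}). Removing the adversary's private advice was
posed as a problem in~\cite[Section 3.4]{DIRR09}.

\item A stegosystem $\flt$ that matches these bounds on flat channels
(Theorem~\ref{thm-flat} and Corollary~\ref{cor-tight}). For long messages, an
integer $B=2^w$ with $2\le B<H$, and $S\ge H^5$, the optimal cost is
\[
\Theta\Bigl(\frac{BH}{H-B}\,\ln\frac{eH}{H-B}\Bigr).
\]
It is asymptotic to $B$ as $B/H\to0$, and to
$\frac{H^2}{2(H-B)}\ln\frac{H}{H-B}$ as $B/H\to1$.

\item A stegosystem $\gen$ for all channels with $H\ge Be^{\delta}$, where
$\delta\le1/2$. On long messages it has insecurity $\eta$ per message and uses
$O(B\delta^{-1}\log^2(1/\delta)\log(l/\eta))$ samples per document
(Theorem~\ref{thm-general}).
\end{itemize}

The constructions are analyzed with a random function as the key.
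Section~\ref{sec-format} accounts for its replacement by a pseudorandom one. Our
conditions on $S$ do not grow with the message length, but they are real
restrictions: for small alphabets we do not improve~(\ref{eq-old}). Also, we bound
only the expected number of samples, whereas \cite{DIRR09} gives a tail estimate as
well.

\subsection{Related Work}

\paragraph{Constructions.}
The stateful rejection samplers of Hopper~\cite{Hop04} and of~\cite{DIRR09} use
$2^w$ samples per document and decode each document wrongly with probability at
most about $2^{w-h}$. Correcting these errors costs rate, and the guarantee becomes
empty as $w$ approaches $h$. Kiayias, Raekow, Russell and Shashidhar~\cite{KRRS09}
also combine rejection sampling with error correction. Our encoders backtrack
instead. Searching a random tree for a good path is a classical topic; see Karp and
Pearl~\cite{KP83} and Pemantle~\cite{Pem09}. We avoid shared state by using the
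first few documents as a nonce, as Christ, Gunn and Zamir~\cite{CGZ24} do for
watermarks.

\paragraph{Bounds.}
Hopper~\cite[Section 6.2]{Hop04} obtained the sharp constant for encoders that work
block by block with a fixed number of samples per block. Like~\cite{DIRR09}, we
place no such restriction on the encoder. Berndt and
Li\'skiewicz~\cite{BL16a,BL17} studied the optimal order of the rate for universal
stegosystems and for substitution attacks. The idea of building a hard channel from
signatures is taken from their work~\cite{BL16b,BL17}. Li\'skiewicz, Reischuk and
W\"olfel~\cite{LRW15} examine how security notions depend on the adversary's power.
Yossef, Patashnik and Zamir~\cite{YPZ26} show that selecting one of $N$ independent
samples raises the detection probability of a watermark by a factor of at most $N$.
We know of no earlier bound that has the sharp constant for unrestricted encoders,
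or that exceeds $2^w$ by an unbounded factor at rates below the entropy.

\paragraph{Techniques.}
Our lower bound uses Weitzman's reservation prices~\cite{Wei79}, in the amortized
``capped value'' form of Kleinberg, Waggoner and Weyl~\cite{KWW16}. Boodaghians,
Fusco, Lazos and Leonardi~\cite{BFLL20} treat reservation prices on trees. We add a
bound on the exponential moment of the capped values that holds for every decoder,
and a second cap that pays for queries made out of order.

\section{Definitions}

\subsection{Steganography}

\paragraph{The Channel.}
Let $\Sigma$ be an alphabet of size $S$. A channel assigns a distribution $D_v$ on
$\Sigma$ to each history $v\in\Sigma^*$. The oracle $M(v)$ returns a fresh sample
from $D_v$. A history is \emph{legal} if the channel generates it with positive
probability. The channel has min-entropy $h$ if $D_v(s)\le2^{-h}$ for all legal $v$
and all $s$. It is a \emph{flat $H$-channel} if each $D_v$ is uniform on a set of
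size $H$, which we also call $D_v$. This set may depend on all of $v$. In the flat
channels of~\cite{DIRR09} it depends only on the length of $v$.

\paragraph{The Stegosystem.}
The encoder $\SE^M(K,m,\his)$ receives a key, a hiddentext and a legal starting
history. It outputs a sequence of documents whose length depends only on $|m|$. The
decoder $\SD$ receives the key, this sequence and $\his$, and has no oracle. Both
may be randomized. Unreliability at most $\rho$ means that, for every $m$ and
$\his$, decoding fails with probability at most $\rho$. If $lw$ bits are encoded in
$l$ documents using $N$ oracle calls, then $q=\E[N]/l$, where the key and the
hiddentext are random.

\paragraph{The Adversary.}
The adversary may sample the channel and submit pairs $(m,\his)$. It receives
either encodings under a random key or channel outputs of the same length. Its
advantage is the difference between its acceptance probabilities in the two cases.
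Insecurity against a class of adversaries is the largest advantage in the class.

\subsection{Cryptographic Tools}

A \emph{tweakable pseudorandom permutation} is a keyed family of efficiently
computable and invertible permutations $\pi_\omega(v,\cdot)$ of $\Sigma$, one for
each string $v$. Its insecurity is the advantage in distinguishing it from
independent random permutations, using forward and inverse queries. Such families
can be built on any domain from pseudorandom functions (see, e.g.,~\cite{MR14}).

A signature scheme is \emph{strongly unforgeable} if it is hard to produce a valid
message--signature pair that the signing oracle has not returned. Such schemes
exist, with deterministic signing, if one-way functions do~\cite[Chapter 6]{Gol04}.

We let algorithms draw exactly from uniform, Bernoulli and Poisson distributions.
Finite precision would add only exponentially small errors.

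\subsection{Two Elementary Facts}

Write $x_+=\max(x,0)$. For real $n\ge2$ and $a\ge0$,
\begin{equation}\label{eq-concave}
1-(1-a)_+^{\,n}\le\frac{na}{1+(n-1)a/2}.
\end{equation}
For $a\ge1$ this is immediate. On $[0,1]$, the function
$na-(1-(1-a)^n)(1+(n-1)a/2)$ and its derivative vanish at $0$, and its second
derivative is $\frac12n(n^2-1)a(1-a)^{n-2}\ge0$.

We also use the ballot theorem of Tak\'acs~\cite{Tak67}. If $X_1,X_2,\dots$ are the
partial sums of i.i.d.\ nonnegative integer random variables, then
\begin{equation}\label{eq-ballot}
\Pr[X_i<i\text{ for all }1\le i\le k\mid X_k]=(1-X_k/k)_+.
\end{equation}

\section{The Lower Bound}

Think of the legal histories as an $H$-ary tree in which the encoder must find a
path that decodes to $m$. If the decoder hashes each prefix to $w$ bits, a node has
$H2^{-w}$ usable children on average. As $w$ approaches $h$, the usable nodes form
a nearly critical branching process, and the encoder spends most of its samples on
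branches that later die. We must show that no other decoder avoids this waste.

We first treat encoders that output only what the oracle gave them. We assign a
value to each node and show that a successful encoder must pay for the low value of
the root with queries (Lemma~\ref{lem-charge}). We then show that this value is low
for every decoder (Lemma~\ref{lem-growth}). Finally we use security to reduce to
such encoders, as in~\cite{DIRR09}. Throughout this section $2\le H<S$ are integers
and the starting history is empty.

\subsection{The Cost of Searching a Random Tree}

View $\Sigma^*$ as a tree with root $\emptyset$. Independently for every node $v$,
legal or not, choose a uniformly random $H$-subset $D_v$ and an infinite sequence
of independent uniform draws from it. The oracle hands out these draws in order.
The edge $(v,vs)$ is \emph{present} if $s\in D_v$. It is \emph{returned} once
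$M(v)$ has answered $s$.

Condition on any record of queries and answers. The data at different nodes remain
independent, and $D_v$ is uniform among the $H$-sets that contain the answers seen
at $v$. If there are $j$ distinct such answers, an unreturned edge out of $v$ is
therefore present with probability
\begin{equation}\label{eq-guess}
\frac{H-j}{S-j}\le\frac HS.
\end{equation}

A \emph{searcher} is an oracle algorithm with a random input $\xi$ independent of
the tree. The input includes the searcher's coins and determines a target set
$A_\xi\subseteq\Sigma^l$, where $\E|A_\xi|\le2^{-lw}S^l$. The searcher may query
any nodes in any order. It \emph{succeeds} if it outputs an element of $A_\xi$ all
of whose $l$ edges have been returned. Let $N$ be its number of queries, and let
$q=\E[N]/l$.

\paragraph{Capped Values.}
Fix $\xi$ and a price $\lambda>0$ per query, and put $\lambda'=\lambda S/(R^2H)$.
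For $|v|\le l$ we define a random variable $Y_v\in[-\infty,0]$ that depends only on
the data at $v$ and its descendants. If $|v|=l$, let $Y_v=0$ when $v\in A_\xi$ and
$Y_v=-\infty$ otherwise. If $|v|<l$, define nonrandom thresholds $\tau_{v,k}$ and
$\sigma_{vs}$ by
\begin{equation}\label{eq-thresholds}
\frac1{S-H}\sum_{s\in\Sigma}\E(Y_{vs}-\tau_{v,k})_+=\frac{\lambda H}{k}
\quad(1\le k\le H),
\qquad \E(Y_{vs}-\sigma_{vs})_+=\lambda'.
\end{equation}
Each equation has a unique solution unless all the variables in it are $-\infty$
almost surely. In that case we set the threshold to $0$, and the corresponding
charges and exponential moments below vanish. Note that
$\tau_{v,1}\le\dots\le\tau_{v,H}$.

List the present children of $v$ in order of first appearance in its draw sequence
as $u_H,u_{H-1},\dots,u_1$. Thus $u_k$ is found when $k$ children are still unseen.
Set
\[
Y'_v=\max_k\min(Y_{u_k},\tau_{v,k}),\qquad
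Y''_v=\max_k\min(Y_{u_k},\sigma_{u_k}),\qquad
Y_v=\max(Y'_v,Y''_v).
\]
The first cap is for children that the searcher finds by sampling. The second is
for children that it starts to explore before it has found them.

\begin{lemma}\label{lem-charge}
Queries pay for the value removed by the caps. More precisely, there is a random
variable $C\ge0$ with $\E[C]\le\lambda\E[N]$ such that $Y_\emptyset\ge-C$ whenever
the searcher succeeds.
\end{lemma}

\begin{proof}
Say that an edge $(v,u)$ with $|u|\le l$ is \emph{opened} at the first moment when
either (a) it is returned, or (b) the searcher submits a history that has $u$ as a
prefix. If $u$ is legal, charge $(Y_u-\tau_{v,k})_+$ in case (a), where $u=u_k$,
and charge $(Y_u-\sigma_u)_+$ in case (b). If $u$ is illegal, charge nothing. Let
$C$ be the total charge.

On success, every edge $(v,u)$ of the output has been opened and $u$ is legal. By
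the definition of $Y_v$, the charge on that edge is at least $Y_u-Y_v$. The output
leaf has value $0$, so summing along the path gives $Y_\emptyset\ge-C$.

It remains to show that each query causes an expected charge of at most $\lambda$,
conditioned on the earlier queries and answers. If $(v,u)$ is unopened, no query
has been made at or below $u$. Hence $Y_u$ still has its original distribution, and
it is independent of the data at the proper prefixes of $u$.

Suppose the next query is at $v$, and $d$ edges on the path to $v$ are unreturned.
By~(\ref{eq-guess}), $v$ is legal with probability at most $(H/S)^d$. A charge of
type (a) requires $|v|<l$ and a number $k\ge1$ of unseen children. The answer then
equals any particular unseen document with probability
\[
\frac kH\cdot\frac1{S-H+k}\le\frac{k}{H(S-H)}.
\]
By~(\ref{eq-thresholds}), the expected charge of type (a) is at most
$(H/S)^d\lambda$.

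Charges of type (b) fall only on the $d$ unreturned edges. The lower endpoint of
the $i$th of these, counted from the root, is legal with probability at most
$(H/S)^i$. Its expected charge is thus at most $(H/S)^i\lambda'$. For $d=0$ the
total is at most $\lambda$. For $d\ge1$ it is at most
$\lambda H/S+\lambda'H/(S-H)=\lambda$.
\end{proof}

\begin{lemma}\label{lem-growth}
Values cannot grow quickly toward the root. More precisely, suppose that either
\begin{enumerate}
\item[(i)] $\beta_0=1/(e\lambda)$, or
\item[(ii)] $\beta_0=(1-\delta)^2H$ and $\lambda=\dfrac{2\delta^2}{(H-1)L}$, where
$0<\delta<\dfrac12$ and $L=\ln\dfrac{H+1}{2\delta H+1}$.
\end{enumerate}
Let $\beta=R\beta_0+He^{-\lambda'}$. Then for every $v$ with $|v|<l$,
\[
\E e^{Y_v}\le\frac{\beta}{S}\sum_{s\in\Sigma}\E e^{Y_{vs}}.
\]
\end{lemma}

\begin{proof}
We use $e^{Y_v}\le e^{Y'_v}+e^{Y''_v}$. For a child $u$, the variable $e^{Y_u}$ is
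the product of $e^{\min(Y_u,\sigma_u)}$ and $e^{(Y_u-\sigma_u)_+}$. Both factors
are nondecreasing in $Y_u$, so they are nonnegatively correlated. By Jensen's
inequality the second has mean at least $e^{\lambda'}$. Each child is present with
probability $H/S$, independently of its value. Therefore
\[
\E e^{Y''_v}\le\frac HS\,e^{-\lambda'}\sum_s\E e^{Y_{vs}}.
\]

For $Y'_v$, write $\tau_k=\tau_{v,k}$ and define
\[
a(x)=\frac1{S-H}\sum_s\Pr[Y_{vs}>x],\qquad
\Lambda=\int_{-\infty}^\infty a(x)e^x\,dx=\frac RS\sum_s\E e^{Y_{vs}}.
\]
By~(\ref{eq-thresholds}), $\int_{\tau_k}^\infty a(x)\,dx=\lambda H/k$. It suffices
to prove $\E e^{Y'_v}\le\beta_0\Lambda$.

In case (i), the inequality $e^y\ge e\,y_+$ gives
$\Lambda\ge e\lambda\,e^{\tau_H}$. Since $Y'_v\le\tau_H$, we are done.

In case (ii), let $n(x)$ be the number of $k$ with $\tau_k>x$. Then $Y'_v>x$ if and
only if one of the first $n(x)$ children to appear has value above $x$. Given the
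earlier children and their values, the next child is uniform among at least $S-H$
nodes, so its value exceeds $x$ with probability at most $a(x)$. Hence
\begin{equation}\label{eq-tail}
\Pr[Y'_v>x]\le n(x)a(x)\qquad\text{and}\qquad
\Pr[Y'_v>x]\le1-(1-a(x))_+^H.
\end{equation}
Let $g=H-\beta_0$, so that $0<g\le2\delta H$, and let $x_0=\tau_{\lceil g\rceil}$.
We use the first bound above $x_0$ and the second below it.

We have $n(x)=\int_0^H\one[\tau_{\lceil t\rceil}>x]\,dt$. For $x\ge x_0$ this
equals $\beta_0-\int_g^H\one[\tau_{\lceil t\rceil}\le x]\,dt$. Also
$\int_g^Hdt/\lceil t\rceil\ge\ln\frac{H+1}{g+1}\ge L$. Consequently
\begin{align}
\int_{x_0}^\infty\Pr[Y'_v>x]e^x\,dx
&\le\beta_0\int_{x_0}^\infty a(x)e^x\,dx
 -\int_g^H\!\int_{\tau_{\lceil t\rceil}}^\infty a(x)e^x\,dx\,dt\notag\\
&\le\beta_0\int_{x_0}^\infty a(x)e^x\,dx-\lambda HL\,e^{x_0}.\label{eq-above}
\end{align}

For $y\ge0$ we have $y/(1+y)\le(1-\delta)^2y+\delta^2$, because the difference is
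$((1-\delta)y-\delta)^2/(1+y)$. Take $y=(H-1)a(x)/2$. Then (\ref{eq-tail})
and~(\ref{eq-concave}) give
\[
\Pr[Y'_v>x]\le\frac{2H}{H-1}\cdot\frac y{1+y}
\le\beta_0a(x)+\frac{2H\delta^2}{H-1}=\beta_0a(x)+\lambda HL.
\]
Multiply by $e^x$, integrate over $x<x_0$, and add~(\ref{eq-above}). The terms
$\lambda HL\,e^{x_0}$ cancel, leaving $\E e^{Y'_v}\le\beta_0\Lambda$.
\end{proof}

\begin{lemma}\label{lem-search}
If a searcher succeeds with probability at least $P>0$, then for $\lambda,\beta$ as
in Lemma~\ref{lem-growth},
\[
q\ge\frac P\lambda\,\ln\frac{P^{1/l}2^w}{\beta}.
\]
\end{lemma}

\begin{proof}
For fixed $\xi$, iterating Lemma~\ref{lem-growth} gives
$\E e^{Y_\emptyset}\le\beta^l|A_\xi|/S^l$. Now average over $\xi$, so that
$\E e^{Y_\emptyset}\le\beta^l2^{-lw}$. Using an independent coin, choose an event
$G$ of probability exactly $P$ on which the searcher succeeds. By
Lemma~\ref{lem-charge} and Jensen's inequality,
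\[
-\lambda lq\le P\,\E[Y_\emptyset\mid G]\le P\ln\E[e^{Y_\emptyset}\mid G]
\le P\ln\frac{\beta^l2^{-lw}}P.\qedhere
\]
\end{proof}

\subsection{Secure Stegoencoders Are Searchers}

The next step is the argument of~\cite[Section 3.2]{DIRR09}, applied to a tree.

\begin{lemma}\label{lem-secure}
Run a stegosystem on the random tree with a uniform $lw$-bit hiddentext. Suppose
decoding fails with probability at most $\rho$ and the output is illegal with
probability at most $\epsilon$. Then the encoder is a searcher that succeeds with
probability at least $1-\rho-R\epsilon$.
\end{lemma}

\begin{proof}
Let $\xi$ consist of the key, the hiddentext $m$ and the coins of both parties. Let
$A_\xi$ be the set of sequences that decode to $m$. For a fixed key and fixed
coins, these sets are disjoint as $m$ varies, so $\E|A_\xi|\le2^{-lw}S^l$. Given
that the output has an unreturned edge, the first such edge is absent with
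probability at least $1-H/S=1/R$, by~(\ref{eq-guess}). So the output has an
unreturned edge with probability at most $R\epsilon$.
\end{proof}

\subsection{The Bound for an Adversary Who Can Test Membership}

The \emph{membership adversary} requests one encoding of a random hiddentext and
accepts if the answer is illegal. It never accepts a true channel output. Its
advantage is therefore the probability that the encoder's output is illegal.

\begin{theorem}\label{thm-main}
Let $2\le H<S$ and $R=S/(S-H)$. Consider a black-box stegosystem, with any key
length and running time, that encodes $lw$ bits in $l$ documents. Suppose that on
every flat $H$-channel it has unreliability at most $\rho$ and insecurity at most
$\epsilon$ against the membership adversary, and that $P=1-\rho-R\epsilon>0$. Then
there is a flat $H$-channel on which the expected number $q$ of samples per
document satisfies
\begin{equation}\tag{A}\label{eq-A}
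q\ge(1-\gamma)\,P^{1+1/l}\,2^w,\qquad\text{where }
\gamma=\frac H{S-H}+3H\exp\Bigl(-\frac S{R^2H2^w}\Bigr).
\end{equation}
On the same channel, for every $\delta\in(0,\frac12)$ with
$P^{1/l}2^w\ge He^{-\delta}$ and $S\ge H^2/\delta^3$,
\begin{equation}\tag{B}\label{eq-B}
q\ge P\,\frac{H-1}{2\delta}\,\ln\frac{H+1}{2\delta H+1}.
\end{equation}
\end{theorem}

\begin{proof}
We show that (\ref{eq-A}) and (\ref{eq-B}) hold for every searcher with success
probability at least $P$. By Lemma~\ref{lem-secure} they then hold for the encoder
on average over the random tree, and some flat channel costs at least the average.
Put $V=P^{1/l}2^w$.

For (\ref{eq-A}), success requires at least $l$ queries, so $q\ge P$. This settles
the case $V\le1$. If $V>1$, use case (i) of Lemma~\ref{lem-growth} with
$\lambda=1/V$. Then $\lambda'\ge S/(R^2H2^w)$, and
\[
\ln\frac V\beta=1-\ln\Bigl(R+\frac{eH}{V}e^{-\lambda'}\Bigr)\ge1-\gamma.
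\]
Lemma~\ref{lem-search} gives $q\ge(1-\gamma)PV$.

For (\ref{eq-B}), use case (ii). The assumption on $S$ gives
$H/S\le\delta^2/4\le1/16$. Hence $R-1\le\delta^2/2$ and $R^2\le4/3$. Let
$y=\ln\frac1{2\delta}$, so that $0<L\le y$. Then
\[
\lambda'=\frac{2\delta^2S}{R^2H(H-1)L}\ge\frac2{R^2\delta y}\ge\frac{3e^y}y
\ge2y+\frac72\ge\ln\frac8{\delta^2},
\]
where the third inequality follows from $e^y\ge1+y+y^2/2+y^3/6$. Since
$H\le4\beta_0$, we get $\beta\le\beta_0(R+4e^{-\lambda'})\le\beta_0(1+\delta^2)$.
Therefore
\[
\ln\frac V\beta\ge-\delta-2\ln(1-\delta)-\delta^2\ge\delta.
\]
Lemma~\ref{lem-search} gives $q\ge P\delta/\lambda$, which is~(\ref{eq-B}).
\end{proof}

\subsection{The Bound for Efficient Adversaries}

A random tree has no short description, so we replace it by a pseudorandom one. As
\cite{DIRR09} stresses, the entropy promised to the encoder must remain exact.
Identify $\Sigma$ with $\{0,\dots,S-1\}$, and let $\CC_\omega$ be the channel with
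\[
D_v=\{\pi_\omega(v,0),\dots,\pi_\omega(v,H-1)\}.
\]
This is a flat $H$-channel for every $\omega$. Sampling takes one evaluation of
$\pi$. Given $\omega$, the membership adversary needs $l$ evaluations of its
inverse.

Let $T$ bound the running time of the stegosystem. Let $\iota$ bound the insecurity
of $\pi$ against distinguishers that run the stegosystem once, with polynomial
overhead.

\begin{theorem}\label{thm-prp}
Suppose that on every $\CC_\omega$ the stegosystem has unreliability at most $\rho$
and insecurity at most $\epsilon$ against the membership adversary that holds
$\omega$. Suppose $P=1-\rho-R\epsilon-(R+1)\iota>0$. Then on some $\CC_\omega$ the
conclusions of Theorem~\ref{thm-main} hold with $q+T\iota/l$ in place of $q$.
\end{theorem}

\begin{proof}
Replacing $\pi_\omega$ by random permutations produces the random tree. Decoding
failure and illegality can both be tested with oracle access to the permutations.
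On the random tree their probabilities are thus at most $\rho+\iota$ and
$\epsilon+\iota$. By Lemma~\ref{lem-secure} and the proof of
Theorem~\ref{thm-main}, the bounds hold there. A distinguisher that accepts with
probability $N/T$ shows that $\E[N]$ changes by at most $T\iota$ when we return to
$\CC_\omega$ with random $\omega$. Some $\omega$ costs at least the average.
\end{proof}

This adversary, like the one in~\cite{DIRR09}, holds a seed that the honest parties
lack. To remove the asymmetry, we let the channel sign its output. Take a strongly
unforgeable scheme with deterministic signing and keys $(\pk,\sk)$. A document is
now an element of $\Sigma$ together with a signature. On a history whose first
components form the string $v$, the channel $\CC_{\omega,\sk}$ draws $s$ uniformly
from $D_v$ and outputs $(s,\mathrm{Sign}_\sk(vs))$. This is again a flat
$H$-channel.

The \emph{verifying adversary} knows only $\pk$. It requests one encoding of a
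random hiddentext and accepts if some signature is invalid. Let $\iota'$ bound the
success probability of forgers that run the stegosystem once, with polynomial
overhead.

\begin{theorem}\label{thm-public}
Give $\pk$ to both the encoder and the decoder. Suppose that on every
$\CC_{\omega,\sk}$ the unreliability is at most $\rho$ and the insecurity against
the verifying adversary is at most $\epsilon$. Suppose
$P=1-\rho-\epsilon-\iota-\iota'>0$. Then on some $\CC_{\omega,\sk}$ the conclusions
of Theorem~\ref{thm-main} hold with $q+T\iota/l$ in place of $q$, where $S$ is the
number of possible first components.
\end{theorem}

\begin{proof}
Choose $\omega$ and $(\pk,\sk)$ at random, and add $(\pk,\sk)$ to the input $\xi$
of Lemma~\ref{lem-secure}. Each $t\in\Sigma^l$ has one \emph{canonical} signed
version, obtained by running the signing algorithm on its prefixes. Let $A_\xi$
consist of those $t$ whose canonical version decodes to $m$. As before,
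$\E|A_\xi|\le2^{-lw}S^l$. We obtain a searcher by running the encoder, attaching
signatures to the oracle's answers, and outputting the first components of the
result.

With probability at least $1-\rho-\epsilon$, the encoder's output decodes to $m$
and all its signatures are valid. Except with probability $\iota'$, every valid
pair $(s_1\cdots s_i,\text{signature})$ in the output was produced in answering a
query. Indeed, a forger can choose $\omega$ and simulate the channel with its
signing oracle. When all this holds, the output is canonical and all its edges were
returned, so the searcher succeeds.

Success can be tested efficiently given $\sk$. Hence the searcher succeeds on the
random tree with probability at least $P$. We finish as in Theorem~\ref{thm-prp}.
\end{proof}

\paragraph{Discussion.}
The sharp constant needs history-dependent channels. Suppose $D_v$ depends only on
$|v|$, as in~\cite{DIRR09}. Give each pair of documents a random $2w$-bit label,
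and sample two positions alternately until some pair has the right label. Output a
random such pair, which by symmetry has the channel's distribution. In the limit
$H\to\infty$ no sample repeats, so $n$ samples yield $\lfloor n^2/4\rfloor$ pairs.
The expected cost is
\[
\sum_{n\ge0}(1-4^{-w})^{\lfloor n^2/4\rfloor}=(\sqrt\pi+o(1))\,2^w
\qquad(w\to\infty),
\]
or about $0.886\cdot2^w$ per document. Thus no sharper analysis of those channels
could give~(\ref{eq-A}).

\section{The Construction $\flt$ for Flat Channels}

\subsection{Format of the Stegotext}\label{sec-format}

Both constructions write the hiddentext as $l$ digits $m_1\cdots m_l$ in an integer
base $B\ge2$. The stegotext is a \emph{header} $z$ of $r$ documents followed by
$s_1\cdots s_l$, so the rate tends to $\log_2B$ when $r=o(l)$. The key is a
function $F$ with values in $\{0,\dots,B-1\}$, and the decoder outputs the digits
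$F(zs_1\cdots s_i)$. Say that an edge $(v,vs)$ below the header \emph{matches} if
$F(zvs)=m_{|v|+1}$. The encoder draws a header from the channel and searches below
it for a matching path of length $l$. If the search fails, it draws a new header.

We analyze an \emph{idealized} encoder, for which each new header comes with fresh
random values of $F$. Suppose it takes at most $\bar N$ samples in expectation. The
actual encoder uses a single $F$, and gives up with a fixed output after $T$
samples. Over $\nu$ encodings, the idealized encoder exceeds this cutoff with
probability at most $\nu\bar N/T$. Within the cutoff, two headers coincide with
probability at most $(\nu T)^22^{-rh}$. The actual encoder's insecurity therefore
exceeds that of the idealized one by at most
\begin{equation}\label{eq-real}
\nu\bar N/T+(\nu T)^22^{-rh}+\iota.
\end{equation}
Here $\iota=0$ if $F$ is random. If $F$ is pseudorandom, $\iota$ is its insecurity
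against a distinguisher that runs the experiment with access to the channel. For
$\nu=1$, expression~(\ref{eq-real}) also bounds the unreliability, and the expected
number of samples is at most $\bar N+T(T^22^{-rh}+\iota)$. If $\bar N$ is
polynomial and $F$ has superpolynomial security, a slightly superpolynomial $T$ and
$r=\lceil4(\log_2T)/h\rceil$ make all these errors negligible.

\subsection{The Encoder}

The encoder of $\flt$ is a depth-first search that tries at most $n$ children of
each node, where $B<n\le H$. Taking $n<H$ saves the cost of collecting the last few
children. It calls the following procedure with $v$ empty.

\begin{tabbing}
123\=123\=123\=\kill
{\bf Procedure $\mathrm{Search}(z,v)$}:\\
\>\texttt{if} $|v|=l$ \texttt{then return} $v$\\
\>\texttt{repeat} $n$ times:\\
\>\>call $M(\his zv)$ until it gives a document $s$ not yet seen at this node\\
\>\>\texttt{if} $(v,vs)$ matches and $\mathrm{Search}(z,vs)$ returns a path $t$
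 \texttt{then return} $t$\\
\>\texttt{return} ``Fail''
\end{tabbing}

\begin{theorem}\label{thm-flat}
Let $\theta$ be the solution in $(0,1)$ of $\theta=1-(1-\theta/B)^n$. On every flat
$H$-channel, the output of the idealized encoder of $\flt$ decodes correctly and
has exactly the channel's distribution. The expected number of samples is at most
\[
\frac r\theta+l\cdot\frac B\theta\cdot\frac Hn\sum_{k=H-n+1}^H\frac1k.
\]
\end{theorem}

\begin{proof}
A call at depth $i$ succeeds with probability $\theta_i$, where $\theta_l=1$ and
$\theta_i=1-(1-\theta_{i+1}/B)^n\ge\theta$. This does not depend on the header or
on the node. Children appear in uniformly random order, and each succeeds
independently with the same probability. So the first successful child is uniform.
By induction, the accepted header and the path below it have the channel's
distribution. Every edge of the path matches.

At most one call at depth $i$ ever succeeds, and each call succeeds with
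probability at least $\theta$ given the past. The expected number of calls at each
depth, and of headers, is therefore at most $1/\theta$. A call looks for its
$(j+1)$st child with probability at most $(1-\theta/B)^j$, and finding that child
takes $H/(H-j)$ samples on average. The first sequence decreases and the second
increases. By Chebyshev's sum inequality,
\[
\sum_{j<n}(1-\theta/B)^j\frac H{H-j}
\le\sum_{j<n}(1-\theta/B)^j\cdot\frac1n\sum_{j<n}\frac H{H-j}
=B\cdot\frac Hn\sum_{k=H-n+1}^H\frac1k.\qedhere
\]
\end{proof}

To compare this with Theorem~\ref{thm-main}, fix $B,H,S$ and allow keys of any
length. Consider sequences of stegosystems for flat $H$-channels whose length tends
to infinity and whose rate tends to $\log_2B$. Require that the unreliability, and
the insecurity against all one-query adversaries, tend to $0$. Let $q^*$ be the
infimum, over such sequences, of the limit superior of $q$ on the worst flat
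channel.

\begin{corollary}\label{cor-tight}
For integers $2\le B<H$ and $S\ge H^5$, we have
$q^*=\Theta\bigl(\frac{BH}{H-B}\ln\frac{eH}{H-B}\bigr)$, with absolute constants.
Moreover,
\[
q^*\sim B\quad\text{as }B/H\to0,\qquad
q^*\sim\frac{H^2}{2(H-B)}\ln\frac H{H-B}\quad\text{as }B/H\to1.
\]
\end{corollary}

\begin{proof}
Bound (\ref{eq-A}) gives $q^*\ge(1-\gamma)B$, where $\gamma\le1/2$ and $\gamma\to0$
as $H\to\infty$. Let $\delta_0=\ln(H/B)>1/H$. If $\delta_0\le1/8$, apply
(\ref{eq-B}) with $\delta$ decreasing to $\delta_0$. This gives
$q^*\ge\frac{H-1}{2\delta_0}\ln\frac1{3\delta_0}$. These two estimates imply all
the claimed lower bounds.

For the upper bounds take a random $F$, $T=l^2$ and $r=\lceil\sqrt l\,\rceil$. If
$B/H\to0$, let $n=\lceil\sqrt{BH}\,\rceil$. Then $\theta\to1$ and $n/H\to0$, so
$q^*\le(1+o(1))B$. In general, the inequality
$\theta\ge n\theta/B-\binom n2\theta^2/B^2$ gives
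$B/\theta\le\frac{n(n-1)}{2(n-B)}$. Hence
\[
q^*\le\frac{Hn}{2(n-B)}\sum_{k=H-n+1}^H\frac1k.
\]
For $B\le H/4$, the choice $n=2B$ gives $q^*\le4B$. Otherwise put $g=H-B$ and
$n=H-\lfloor cg\rfloor$ with $0<c<1$, to get
\[
q^*\le\frac{H^2}{2(1-c)g}\Bigl(1+\ln\frac H{cg}\Bigr).
\]
Take $c=1/2$ for the uniform bound, and $c=1/\ln(H/g)$ when $B/H\to1$.
\end{proof}

\section{The Construction $\gen$ for General Channels}

On a channel that is not flat, $\flt$ is biased, because skipping repeated samples
favors unlikely documents. The construction $\gen$ instead admits each document as
a candidate with probability proportional to its unknown weight. This is a
Bernoulli factory problem~\cite{KO94}, which we solve with the ballot theorem.
Deciding admission for every candidate would be too expensive. So the encoder tests
an edge more and more thoroughly as the search moves deeper below it. Most branches
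die before their tests become costly.

Let $0<\delta\le1/2$ and $0<\eta\le1/2$, and assume $2^h\ge Be^\delta$. Put
$\mu=e^{\delta/2}$, and let $\theta>0$ solve $\theta=1-e^{-\mu\theta}$. From
$1-e^{-x}\ge x-x^2/2$ we get $\theta\ge2(\mu-1)/\mu^2\ge\delta/2$. Set
\[
J=\lceil\log_2(2/\delta)\rceil,\qquad
\zeta=\eta/l^2,\qquad
b=\lceil\ln(e(J+1)/\zeta)\rceil,\qquad
k_j=8bJ^24^j\quad(0\le j\le J).
\]

\paragraph{The Data at a Node.}
Let $v$ be a node of depth less than $l$ below the header, and let $D$ be the
channel distribution there. We attach the following independent data to $v$. The
encoder generates them only when needed.
\begin{itemize}
\item A sequence of \emph{rounds}, each consisting of a Poisson number of samples
from $D$, with mean $\mu B$. Let $X_k(s)$ count the occurrences of $s$ in the first
$k$ rounds. The edge $(v,vs)$ is \emph{admitted} at the first $k\ge1$, if any, with
$X_k(s)\ge k$.
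\item A uniform \emph{rank} $y_s\in[0,1]$ for each $s$. Children are ordered from
left to right by rank.
\item A Poisson process of rate $\mu\theta$ on $[0,1]$, with a sample from $D$ at
each point. The edge $(v,vs)$ is \emph{eligible} if it matches and $s$ does not
occur in this process before time $y_s$.
\end{itemize}
By Poisson splitting, the data of different edges are independent. The count of $s$
in one round is Poisson with mean $x_s=\mu BD(s)\le e^{-\delta/2}\le1-\delta/3$.
Each node of depth $l$ gets a coin that shows heads with probability $\theta$.

\paragraph{The Tests.}
There are tests $0,\dots,J$. An edge that fails one test also fails all later ones.
For $j<J$, an edge fails test $j$ if it is not admitted within $k_j$ rounds and
$X_{k_j}(s)\le k_j-\sqrt{2bk_j}$. It fails test $J$ if it is not admitted within
$k_J$ rounds. An edge is \emph{pending after test $j$} if it passes that test but
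is not admitted within $k_j$ rounds. Only pending edges need more samples for the
next test.

\paragraph{The Search.}
Let $j(d)=\min(\lfloor\log_2d\rfloor,J)$. The encoder runs a depth-first search
with the following rules.
\begin{enumerate}
\item On visiting a node of depth less than $l$, draw $k_0$ rounds. List the
eligible edges that pass test $0$, and try them from left to right. (A document
absent from these rounds fails test $0$.)
\item Before visiting a node $u$, apply test $j(d)$ to the $d$th edge on the way up
from $u$, for each $d$.
\item On visiting a leaf whose coin shows heads, apply test $J$ to all edges of its
path. If they all pass, output the path and stop.
\item Whenever an edge fails a test, abandon the whole subtree below it.
\end{enumerate}

\begin{theorem}\label{thm-general}
Let $l\ge\delta^{-2}$. On every channel of min-entropy $h$ with $2^h\ge Be^\delta$,
the output of the idealized encoder of $\gen$ decodes correctly and is within
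statistical distance $\eta$ of the channel's distribution. The expected number of
samples is
\[
O\Bigl(\frac r\delta+l\cdot\frac B\delta\,\log^2\frac1\delta\,\log\frac l\eta\Bigr).
\]
\end{theorem}

We begin with the behavior of a single edge.

\begin{lemma}\label{lem-edge}
An edge with $x_s=x$ is admitted with probability $x$. It is pending after test
$j<J$ with probability at most $x/(J2^j)$. It is admitted and yet fails test $J$
with probability at most $\zeta x$.
\end{lemma}

\begin{proof}
The first claim follows from~(\ref{eq-ballot}) and the law of large numbers as
$k\to\infty$.

For the second, let $k=k_j$. A pending edge has $X_k>k-\sqrt{2bk}\ge k/2$. By
(\ref{eq-ballot}) and Markov's inequality, the probability of being pending is at
most $\sqrt{2b/k}\cdot2x=x/(J2^j)$.

For the third, stop at the round $k$ of admission. Any failure has occurred by
then. The likelihood ratio of the counts up to that round, under mean $x$ versus
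mean $1$, is
\[
x^{X_k}e^{(1-x)k}\le(xe^{1-x})^k\le ex\cdot e^{-(k-1)\delta^2/18}.
\]
Here we used $xe^{1-x}\le e^{-(1-x)^2/2}$. Under mean $1$, the Poisson lower tail
bound gives $\Pr[X_{k_j}\le k_j-\sqrt{2bk_j}]\le e^{-b}$. So tests $0,\dots,J-1$
contribute at most $exJe^{-b}$. Admission after round $k_J\ge18b/\delta^2$
contributes at most $ex\,e^{-b}$. The sum is at most $\zeta x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-general}]
Eligible edges match, so the output decodes correctly. We examine its distribution,
then the number of visited nodes, and then the cost of each.

\emph{The distribution.}
Call a node \emph{alive} if a path of eligible, admitted edges leads from it to a
leaf showing heads. We claim that every node is alive with probability $\theta$,
and that, given this, the leftmost such path has the channel's distribution. This
holds for leaves. Assume it for the children of $v$. The probability that $(v,vs)$
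is eligible and admitted, has rank at most $y$, and leads to an alive node is
\begin{equation}\label{eq-clock}
\frac1B\cdot x_s\cdot\theta\int_0^ye^{-\mu\theta D(s)t}\,dt=1-e^{-\mu\theta D(s)y}.
\end{equation}
These events are independent over $s$. So $(v,vs)$ is the leftmost such edge with
probability $\int_0^1\mu\theta D(s)e^{-\mu\theta y}\,dy=\theta D(s)$. This event
depends on the subtree of $vs$ only through its being alive, and the claim follows.
Hence the first alive header, followed by its leftmost path, has exactly the
channel's distribution.

Define \emph{good} like alive, but with ``passes test $J$'' in place of
``admitted.'' An edge that passes test $J$ is admitted. The encoder outputs the
leftmost good path below the first good header. Condition on which edges are
eligible and admitted, on the ranks, and on the coins. By Lemma~\ref{lem-edge},
each admitted edge then fails test $J$ with probability at most $\zeta$. So the
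output differs from the sequence above with probability at most $l\zeta\le\eta$.

The same reasoning shows that a header is good with probability at least
$(1-l\zeta)\theta\ge\delta/4$. Thus $O(1/\delta)$ headers are drawn in expectation.
It also shows that~(\ref{eq-clock}) remains a lower bound after multiplication by
$1-l\zeta$, if we require the edge to pass test $J$ and lead to a good node.

\emph{The number of visited nodes.}
Let $c_d=1/(J2^{j(d)})$ for $1\le d<2^J$, and $c_d=0$ otherwise. Then
$\sum_dc_d=1$. By Lemma~\ref{lem-edge}, an edge passes test $j(d)$ with probability
at most $x_s(1+c_d)$.

Suppose $u$ is visited, and let $(v,vs)$ be the $d$th edge on the way up from $u$.
This edge is eligible and passes test $j(d)$. Moreover, no eligible edge out of $v$
to its left passes test $J$ and leads to a good node. Otherwise the search would
have stopped, or abandoned an edge above $v$, before reaching $u$. Given $y_s=y$,
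these conditions have probability at most
\[
\mu D(s)(1+c_d)e^{-\mu\theta D(s)y}
\prod_{s'\ne s}\Bigl(1-(1-l\zeta)(1-e^{-\mu\theta D(s')y})\Bigr)
\le\mu D(s)(1+c_d)e^{-\mu\theta y}e^{4l\zeta}.
\]
For the inequality, write a factor of the product as $e^{-t}(1+l\zeta(e^t-1))$, and
use $e^t-1\le3t$ for $0\le t\le\mu$. Integrating over $y$ and summing over $s$
gives $(1+c_d)e^{4l\zeta}$, because $1-e^{-\mu\theta}=\theta$.

The conditions for different $d$ involve disjoint data. So for each header, the
expected number of visited nodes at a given depth is at most
$\prod_{d\le l}(1+c_d)e^{4l\zeta}\le e^3$. Over all headers it is $O(1/\delta)$.

\emph{The cost of a node.}
Consider the event that a given node starts a downward path of $d$ matching edges
whose $i$th edge from the bottom passes test $j(i)$, for every $i$. Let $p_d$ be
the supremum of its probability over all nodes, so $p_0=1$. Put
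$\mu_d=\mu(1+c_d)$. The children of a node provide such paths independently, with
probabilities that are at most $p_{d-1}/2$ and sum to at most $\mu_dp_{d-1}$. By
concavity of $\ln(1-x)$ and by~(\ref{eq-concave}),
\[
p_d\le1-(1-p_{d-1}/2)^{2\mu_d}\le\frac{\mu_dp_{d-1}}{1+\mu_dp_{d-1}/4},
\qquad\text{so}\qquad
\frac1{p_d}\ge\frac1{\mu_dp_{d-1}}+\frac14.
\]
For $d\le2^J\le4/\delta$ we have $\mu_1\cdots\mu_d\le e^3$. Hence
$p_d\le e^3/(1+d/4)$.

Let $v$ be a visited node of depth at most $l-2^J$. The event that $v$ is visited
is independent of the data at and below $v$. Test $j\ge1$ draws new rounds at $v$
only if some matching edge $(v,vs)$ is pending after test $j-1$, and a node $2^j-2$
levels below $vs$ has been visited. By Lemma~\ref{lem-edge} and independence, this
has probability at most
\[
\sum_s\frac1B\cdot\frac{x_s}{J2^{j-1}}\cdot p_{2^j-2}=O\Bigl(\frac1{J4^j}\Bigr).
\]
The expected number of rounds drawn at $v$ is therefore at most
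$k_0+\sum_{j=1}^Jk_j\cdot O(1/(J4^j))=O(bJ^2)$. For nodes in the last $2^J$ levels
we drop the factor $p_{2^j-2}$ and get $O(bJ^2/\delta)$.

Each round costs $\mu B$ samples on average, and eligibility costs $O(1)$ samples
per node. The expected total is
\[
O\Bigl(\frac r\delta+\frac{l\,BbJ^2}\delta+\frac{BbJ^2}{\delta^3}\Bigr).
\]
Since $l\ge\delta^{-2}$, $J=O(\log(1/\delta))$ and $b=O(\log(l/\eta))$, the theorem
follows.
\end{proof}

We do not know whether the logarithmic factors that separate
Theorem~\ref{thm-general} from~(\ref{eq-B}) are necessary on channels that are not
flat.

\begin{thebibliography}{99}

\bibitem{BL16a} S.~Berndt and M.~Li\'skiewicz. Provable secure universal
steganography of optimal rate. In \emph{IH\&MMSec 2016}, pages 81--92.

\bibitem{BL16b} S.~Berndt and M.~Li\'skiewicz. Hard communication channels for
steganography. In \emph{ISAAC 2016}.

\bibitem{BL17} S.~Berndt and M.~Li\'skiewicz. Algorithm substitution attacks from a
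steganographic perspective. In \emph{CCS 2017}. arXiv:1708.06199.

\bibitem{BFLL20} S.~Boodaghians, F.~Fusco, P.~Lazos and S.~Leonardi. Pandora's box
problem with order constraints. In \emph{EC 2020}. arXiv:2002.06968.

\bibitem{CGZ24} M.~Christ, S.~Gunn and O.~Zamir. Undetectable watermarks for
language models. In \emph{COLT 2024}.

\bibitem{DIRR09} N.~Dedi\'c, G.~Itkis, L.~Reyzin and S.~Russell. Upper and lower
bounds on black-box steganography. \emph{Journal of Cryptology}, 22(3):365--394,
2009. arXiv:0806.0837.

\bibitem{Gol04} O.~Goldreich. \emph{Foundations of Cryptography, Volume II}.
Cambridge University Press, 2004.

\bibitem{Hop04} N.~Hopper. \emph{Toward a Theory of Steganography}. PhD thesis,
Carnegie Mellon University, 2004.

\bibitem{HLvA02} N.~Hopper, J.~Langford and L.~von Ahn. Provably secure
steganography. In \emph{CRYPTO 2002}.

\bibitem{KP83} R.~Karp and J.~Pearl. Searching for an optimal path in a tree with
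random costs. \emph{Artificial Intelligence}, 21, 1983.

\bibitem{KO94} M.~Keane and G.~O'Brien. A Bernoulli factory. \emph{ACM Transactions
on Modeling and Computer Simulation}, 4, 1994.

\bibitem{KRRS09} A.~Kiayias, Y.~Raekow, A.~Russell and N.~Shashidhar. Efficient
steganography with provable security guarantees. arXiv:0909.3658, 2009.

\bibitem{KWW16} R.~Kleinberg, B.~Waggoner and E.~G. Weyl. Descending price
optimally coordinates search. In \emph{EC 2016}.

\bibitem{LRW15} M.~Li\'skiewicz, R.~Reischuk and U.~W\"olfel. Security levels in
steganography: insecurity does not imply detectability. ECCC TR15-010, 2015.

\bibitem{MR14} B.~Morris and P.~Rogaway. Sometimes-recurse shuffle: almost-random
permutations in logarithmic expected time. In \emph{EUROCRYPT 2014}.

\bibitem{Pem09} R.~Pemantle. Search cost for a nearly optimal path in a binary
tree. \emph{Annals of Applied Probability}, 19, 2009. arXiv:math/0701741.

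\bibitem{Tak67} L.~Tak\'acs. \emph{Combinatorial Methods in the Theory of
Stochastic Processes}. Wiley, 1967.

\bibitem{Wei79} M.~Weitzman. Optimal search for the best alternative.
\emph{Econometrica}, 47, 1979.

\bibitem{YPZ26} A.~Yossef, O.~Patashnik and O.~Zamir. Distortion-free semantic
watermarks for black-box generative models. arXiv:2611.23208, 2026.

\end{thebibliography}

\end{document}
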